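\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:\ }}{\hspace*{\fill}\rule{6pt}{6pt}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Scale-free global synchronization of discrete-time single-input agents subject to actuator saturation: purely linear time-invariant protocols require neutral stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which discrete-time single-input agents, with saturating actuators and relative measurements only, admit a scale-free linear time-invariant protocol that does not feed back the saturated input. The protocol may have any order and may exchange its variables with its neighbors. Its matrices depend only on the agent model and local data, and it must make the closed-loop error dynamics globally asymptotically stable on every directed graph in which all agents can be reached from the exosystem. We prove that such a protocol exists if and only if the agent is stabilizable, detectable and neutrally stable. For the single-input double integrator, we also prove that a protocol which may use the saturated input, and has no network-independent mode on the unit circle, must integrate that signal exactly twice.
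\end{abstract}

\section{Introduction}

Synchronization of multi-agent systems (MAS) underlies the control of vehicle platoons and of robot and satellite formations. In these applications the actuators are bounded, and the network is often unknown when the controllers are designed. The existing results on what linear control can achieve globally under saturation may be grouped as follows.
\begin{enumerate}
\item For one system, saturated linear feedback globally stabilizes the double integrator (see \cite{yss} for discrete time). In continuous time, saturated linear state feedback fails for longer chains of integrators \cite{fuller,sy}.
\item On undirected or detailed balanced graphs, linear protocols globally synchronize neutrally stable agents and double integrators \cite{mzl,ymdj}. General directed graphs are treated in \cite{lxw} for single integrators.
\end{enumerate}

Liu, Nojavanzadeh, Saberi and Stoorvogel have developed \emph{scale-free} protocols, which use no knowledge of the graph or its size. Without saturation, linear protocols with additional information exchange handle all stabilizable and detectable agents that are not exponentially unstable \cite{collab}. The exchange matters: without it, single-input single-output agents must be neutrally stable \cite{noncollab}, and static protocols for double integrators fail on large directed rings \cite{tbs}. With saturation, the continuous-time designs of \cite{nonlin} for general agents are either linear and semi-global, or nonlinear and global. Global protocols with constant gains are given in \cite{ct} for continuous-time agents that combine neutrally stable modes with double integrators, and in \cite{source,companion} for discrete-time double integrators.

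The protocols of \cite{ct,source} are called linear, but each is driven by the saturated input $\sigma(u_i)$. To implement this term, an agent must measure its actuator output or reproduce the nonlinearity exactly. The protocols in items 1 and 2 need neither. It is therefore natural to ask how far a scale-free design can go if it is linear in the strict sense. We prove two results.
\begin{enumerate}
\item For single-input discrete-time agents, a time-invariant scale-free protocol without this term can make the closed loop globally asymptotically stable exactly when the agent is stabilizable, detectable and neutrally stable (Theorem~\ref{thm1}). No assumption is made on the order, the poles or the exchanged variables of the protocol. In this class the additional information exchange, which is decisive without saturation, does not enlarge the set of solvable agent models at all.
\item For the single-input double integrator, consider protocols that may contain the term and have no network-independent mode on the unit circle. Their local transfer function from $\sigma(u_i)$ to $u_i$ must have a double pole at $z=1$ (Theorem~\ref{thm2}). Networks of at most $13$ agents already force this. Thus the copy of the agent driven by $\sigma(u_i)$ in \cite{source}, a structure familiar from anti-windup design \cite{tk}, is a necessary internal model in this class.
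\end{enumerate}

The new content is necessity. We show that a protocol which is stable on all networks has a rigid phase near each unit-circle mode. We then choose the network so that it sustains an exact periodic solution. The first step adapts the local theory of stable polynomials in two variables \cite{bkps}. The second is related to fixed-point justifications of harmonic balance \cite{bf} and to Tsypkin's method \cite{tsypkin}. Periodic solutions are also derived from phase information in \cite{sc}, by choosing the nonlinearity. Here the nonlinearity is the standard saturation throughout.

\subsection*{Graphs}
A weighted directed graph on $N$ nodes is described by weights $a_{ij}\ge0$ with $a_{ii}=0$. It has an edge from $j$ to $i$ when $a_{ij}>0$. The in-degree of node $i$ is $d_i=\sum_ja_{ij}$, and the Laplacian matrix is $L=\diag\{d_i\}-[a_{ij}]$.

\section{System description and problem formulation}

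The MAS consists of $N$ agents
\begin{equation}\label{agent}
x_i(t+1)=Ax_i(t)+B\sigma(u_i(t)),\qquad y_i(t)=Cx_i(t),
\end{equation}
where $x_i\in\R^n$, $u_i\in\R^m$, and $\sigma$ applies $w\mapsto\sgn(w)\min(1,|w|)$ to each component. The matrix $A$ is \emph{neutrally stable} if its eigenvalues lie in the closed unit disc and those on the circle are semisimple. The reference is produced by the exosystem $x_r(t+1)=Ax_r(t)$, $y_r=Cx_r$. We write $\tilde x_i=x_i-x_r$.

The agents in a nonempty set $\mathcal S$ measure $y_i-y_r$. Put $\iota_i=1$ for $i\in\mathcal S$ and $\iota_i=0$ otherwise. Agent $i$ knows $\iota_i$ and a bound $\bar d_i\ge d_i$, and receives
\begin{equation}\label{zeta}
\bar\zeta_i=\frac{1}{2+\bar d_i}\Big(\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r)\Big),\qquad
\hat\zeta_i=\frac{1}{2+\bar d_i}\sum_ja_{ij}(\xi_i-\xi_j),
\end{equation}
where $\xi_j$ is the message of agent $j$.

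\begin{definition}
$\mathbb G^N_{\mathcal S}$ is the set of graphs on $N$ nodes in which every node can be reached from $\mathcal S$ by a directed path.
\end{definition}

We consider protocols of the form
\begin{equation}\label{prot}
\left\{\begin{aligned}
x_{c,i}(t+1)&=A_cx_{c,i}(t)+B_c\sigma(u_i(t))+C_c\bar\zeta_i(t)+D_c\hat\zeta_i(t),\\
u_i(t)&=K_cx_{c,i}(t)+E_c\bar\zeta_i(t),\\
\xi_i(t)&=H_cx_{c,i}(t)+G_c\bar\zeta_i(t)+J_c\sigma(u_i(t)).
\end{aligned}\right.
\end{equation}
The matrices are real and constant. They may depend on $(A,B,C)$, $\iota_i$ and $\bar d_i$, and on nothing else. Terms that are linear in $u_i$ can be absorbed in these matrices. We call the protocol \emph{purely linear} if $B_c=0$ and $J_c=0$.

\begin{problem}\label{prob}
The \textbf{scale-free global regulated state synchronization problem} asks for a protocol \eqref{prot} with the following property. For all $N$ and $\mathcal S$, all graphs in $\mathbb G^N_{\mathcal S}$ and all bounds $\bar d_i$, the closed-loop system with state $(\tilde x_i,x_{c,i})_{i=1}^N$ is globally asymptotically stable (GAS) at the origin.
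\end{problem}

\begin{remark}
The protocols designed in \cite{source} are of the form \eqref{prot}. The problem statement there only mentions $\tilde x_i\to0$, while the proofs establish the GAS property required here. Our necessity proofs use this stronger property.
\end{remark}

\section{Scale-free protocol design and its limits}

\subsection{Protocols without saturation feedback (i.e., $B_c=0$)}

For stabilizable, detectable and neutrally stable agents we use a stable observer with a low gain. This type of design is due to \cite{noncollab}. We claim no novelty for it and include a proof for completeness.

\begin{tcolorbox}[breakable,colback=white]
Choose $Y>0$ with $A^\top YA\le Y$, choose $F$ such that $A-FC$ is Schur stable, and let
\begin{equation}\label{design}
\hat x_i(t+1)=(A-FC)\hat x_i(t)+F\bar\zeta_i(t),\qquad u_i(t)=-\eps B^\top YA\,\hat x_i(t).
\end{equation}
Here $\eps>0$ is below a threshold that depends only on $A,B,C,Y,F$.
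\end{tcolorbox}

\begin{theorem}\label{thm1}
Consider the MAS \eqref{agent}, \eqref{zeta} with $m=1$. The following are equivalent.
\begin{enumerate}
\item[(i)] Problem~\ref{prob} has a solution with $B_c=0$.
\item[(ii)] Problem~\ref{prob} has a purely linear solution without additional information exchange.
\item[(iii)] $(A,B)$ is stabilizable, $(C,A)$ is detectable and $A$ is neutrally stable.
\end{enumerate}
Under (iii), protocol \eqref{design} solves the problem, and this part holds for every $m$.
\end{theorem}

The proof of necessity takes four lemmas, in which $m=1$. Fix any $d>0$ and put $\kappa=d/(2+d)$. From now on $A_c,B_c,\dots$ are the matrices of an agent with $\iota_i=0$ and $\bar d_i=d$. Define
\[
A_e(\lambda)=\begin{pmatrix}A&0\\ \lambda C_cC+\lambda^2D_cG_cC&\ A_c+\lambda D_cH_c\end{pmatrix},\quad
B_e(\lambda)=\begin{pmatrix}B\\B_c+\lambda D_cJ_c\end{pmatrix},\quad
K_e(\lambda)=\begin{pmatrix}\lambda E_cC&K_c\end{pmatrix}.
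\]
A matrix $\Lambda$ is substituted in a polynomial $\sum\lambda^kX_k$ as $\sum\Lambda^k\otimes X_k$. The open-loop and closed-loop characteristic polynomials and the loop transfer function are
\[
p_0(z,\lambda)=\det(zI-A_e),\quad p_1(z,\lambda)=\det(zI-A_e-B_eK_e),\quad
R(z,\lambda)=K_e(zI-A_e)^{-1}B_e=1-\frac{p_1}{p_0}.
\]
Block triangularity gives
\begin{equation}\label{tri}
p_0(z,\lambda)=\det(zI-A)\det(zI-A_c-\lambda D_cH_c),\qquad
\frac{p_1(z,0)}{p_0(z,0)}=1-K_c(zI-A_c)^{-1}B_c .
\end{equation}

Call a real $q\times q$ matrix $\Lambda$ \emph{admissible} if $\sum_{l\ne k}|\Lambda_{kl}|<\Lambda_{kk}\le\kappa$ for all $k$. Its off-diagonal entries may have either sign. We associate with it the system
\begin{equation}\label{sysL}
X(t+1)=A_e(\Lambda)X(t)+B_e(\Lambda)\,\sigma\big(K_e(\Lambda)X(t)\big).
\end{equation}
For even $T$, let $\mathcal X_T$ be the space of real sequences with $v(t+T)=-v(t)$, and let $Z_T=\{z:z^T=-1\}$. Each $v\in\mathcal X_T$ has the expansion $v(t)=\sum_{z\in Z_T}\hat v(z)z^t$, where $\hat v(z)=\frac1T\sum_{t=0}^{T-1}v(t)z^{-t}$.

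\begin{lemma}\label{lem1}
Let $\Lambda$ be admissible of size $q$.
\begin{enumerate}
\item[(a)] System \eqref{sysL} is the restriction to an invariant subspace of the closed loop on a graph in $\mathbb G^{4q+1}_{\mathcal S}$. In particular, it is GAS if that closed loop is.
\item[(b)] Let $\tau_1,\dots,\tau_q$ be integers. Suppose that for each $z\in Z_T$ the vector $e_z=(z^{\tau_1},\dots,z^{\tau_q})^\top$ satisfies $\Lambda e_z=\lambda_ze_z$ with $p_0(z,\lambda_z)\neq0$. If a nonzero $v\in\mathcal X_T$ satisfies
\begin{equation}\label{per}
v=\sigma(u),\qquad u(t)=\sum_{z\in Z_T}R(z,\lambda_z)\hat v(z)z^t,
\end{equation}
then \eqref{sysL} has a nonzero periodic solution.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Take a node $0$ without incoming edges and let $\mathcal S=\{0\}$. The other nodes are $(k,s,s')$ with $1\le k\le q$ and $s,s'\in\{1,-1\}$. Node $(k,s,s')$ receives an edge
\begin{itemize}
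\item from $(k,s,-s')$, of weight $(2+d)(\kappa-\Lambda_{kk})$;
\item from $(l,-s\sgn\Lambda_{kl},s')$, of weight $(2+d)|\Lambda_{kl}|$, for each $l\ne k$ with $\Lambda_{kl}\neq0$;
\item from node $0$, of weight $(2+d)(\Lambda_{kk}-\sum_{l\ne k}|\Lambda_{kl}|)>0$.
\end{itemize}
Its in-degree is exactly $d$, and we use $d$ as its bound. Suppose that a signal vanishes at node $0$ and equals $s\eta_k$ at node $(k,s,s')$. Its weighted sum of differences at $(k,s,s')$, divided by $2+d$, is then $s\sum_l\Lambda_{kl}\eta_l$. Since $\sigma$ is odd, the states with this pattern form an invariant subspace, and the dynamics on it are \eqref{sysL}.

(b) Put $X(t)=\sum_z\hat v(z)z^t\,e_z\otimes(zI-A_e(\lambda_z))^{-1}B_e(\lambda_z)$. This is real, because $\lambda_{\bar z}=\bar\lambda_z$. It solves the linear state equation with input $(v(t+\tau_k))_k$, and $K_e(\Lambda)X(t)=(u(t+\tau_k))_k$. By \eqref{per} it solves \eqref{sysL}, and it is nonzero since $u\ne0$.
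\end{pf}

A point $z_0$ of the unit circle is a \emph{fixed mode of order} $\nu\ge1$ if $(z-z_0)^\nu$ is the highest power of $z-z_0$ that divides the polynomial $p_0(z,\lambda)$. By \eqref{tri}, each unit-circle eigenvalue of $A$ is a fixed mode, of order at least its algebraic multiplicity. With a fixed mode we associate the rational function
\[
f_{z_0}(\lambda)=\lim_{z\to z_0}\,(z/z_0-1)^\nu\,\frac{p_1(z,\lambda)}{p_0(z,\lambda)} .
\]

\begin{lemma}\label{lem2}
Suppose that \eqref{sysL} is GAS for all admissible $\Lambda$ of size $3$.
\begin{enumerate}
\item[(a)] The roots of $p_0(\cdot,0)$ and $p_1(\cdot,0)$ lie in the closed unit disc. A root branch $z(\lambda)$ that tends to a point $z_0$ of the circle as $\lambda\to0$ is either constant, which can only happen for $p_0$, or satisfies
\[
z(\lambda)=z_0\big(1-c\lambda+o(\lambda)\big),\qquad \re c>0 .
\]
\item[(b)] Let a fixed mode $z_0$ of order $\nu$ have multiplicity $\mu_j$ as a root of $p_j(\cdot,0)$. Then $f_{z_0}(\lambda)=\gamma\lambda^{\nu+\mu_1-\mu_0}(1+o(1))$ with $\gamma\ne0$.
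\item[(c)] If \eqref{sysL} is GAS for admissible $\Lambda$ of every size, then each $c$ in (a) is real. If moreover $B_c=0$, then $f_{z_0}(\lambda)=\gamma\lambda^\nu(1+o(1))$ with $\gamma>0$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $\lambda$ be an eigenvalue of a matrix $\Lambda$ for which \eqref{sysL} is GAS. The system is linear near the origin, so the roots of $p_1(\cdot,\lambda)$ lie in the open unit disc. The roots of $p_0(\cdot,\lambda)$ are eigenvalues of $A_e(\Lambda)$. They lie in the closed disc, because an exponentially unstable mode with a large initial value diverges under a bounded input.

Let $q\ge3$, and let $\Pi$ be the $q\times q$ cyclic shift with one entry negated. For $0<\delta\le\kappa$ and $0\le\rho<1$, the matrix $\delta(I-\rho\Pi)$ is admissible and has the eigenvalues $\delta(1-\rho e^{\pm\ii\pi/q})$. These include all small $\lambda$ on each ray $\arg\lambda=\theta$ with $|\theta|<\frac\pi2-\frac{\pi}{2q}$. Letting $\lambda\to0$ gives the first statement of (a). We also see that $p_1$ has no constant branch on the circle.

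By Puiseux's theorem, a nonconstant branch has the form $z_0(1-c\lambda^\alpha+o(|\lambda|^\alpha))$ with $c\ne0$ and rational $\alpha>0$. It is a root for every determination of the fractional powers. Hence
\[
\re\big(ce^{\ii\alpha(\theta+2\pi k)}\big)\ge0\qquad\text{for all }k\in\mathbb Z\text{ and }|\theta|<\tfrac\pi2-\tfrac\pi{2q}.
\]
If $\alpha$ were not an integer, these numbers would sum to zero over a period in $k$. They would then vanish for an interval of $\theta$, which is impossible. If $\alpha\ge2$, then $\alpha\theta$ covers an interval of length at least $4\pi/3$, which is also impossible. So $\alpha=1$ and $|\arg c|\le\pi/(2q)$. Taking $q=3$ proves (a), and letting $q\to\infty$ proves the first part of (c).

Now factor $p_0$ and $p_1$ over their branches. At $z_0$, the polynomial $p_1$ has $\mu_1$ nonconstant branches, with coefficients $c_k$, and $p_0$ has $\mu_0-\nu$ of them, with coefficients $c'_k$. This gives (b), with
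\[
\gamma=z_0^{\mu_1-\mu_0}\,\frac{\prod c_k}{\prod c'_k}\ \lim_{z\to z_0}(z-z_0)^{\mu_0-\mu_1}\frac{p_1(z,0)}{p_0(z,0)} .
\]
If $B_c=0$, then $p_1(\cdot,0)=p_0(\cdot,0)$ by \eqref{tri}. So $\mu_0=\mu_1$ and $\gamma=\prod c_k/\prod c'_k$, which completes (c).
\end{pf}

We will use a network whose eigenvalue is $\delta(1+c)$ at one frequency $z_*$, the conjugate value at $\bar z_*$, and $\delta$ at all other frequencies. The next lemma describes the loop gains obtained in this way. Define
\[
\Omega_\nu=\{w\in\mathbb C:|w-\tfrac{11}4|\le0.06\}\quad(\nu=2,3),\qquad
\Omega_\nu=\{w\in\mathbb C:|w|=2^{-\nu/2}\}\quad(\nu\ge4).
\]
If $T=MP$ with $M$ even, then $Z_T$ is the disjoint union of the classes $Z^{(k)}=\{z:z^P=e^{\ii\pi k/M}\}$, where $k$ is odd and $|k|<M$.

\begin{lemma}\label{lem3}
Suppose that the protocol solves Problem~\ref{prob}, that $B_c=0$, and that the largest order $\nu$ of a fixed mode is at least $2$. Then there exist $\delta\in(0,\kappa/2]$, a constant $C_0$ and a sequence of integers $P\to\infty$ with the following property. For each fixed even $M\ge4$ and $T=MP$, there are numbers $g\to\infty$ and points $z_*\in Z^{(1)}$ such that, for large $P$:
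\begin{enumerate}
\item[(a)] $p_0(z,\lambda)\ne0$ for $z\in Z_T$ and $|\lambda-\delta|\le\frac34\delta$;
\item[(b)] $\sum_{z\in Z_T}|R(z,\delta)|\le C_0g$, and $\max_{z\in Z^{(k)}}|R(z,\delta)|\le g\,(k^{-2}+o(1))$ as $P\to\infty$;
\item[(c)] every $\Gamma\in g\Omega_\nu$ equals $R(z_*,\delta(1+c))$ for some complex $c$ with $|c|<\frac34$.
\end{enumerate}
\end{lemma}

\begin{pf}
The function $\psi(c)=-\ii^{-\nu}(1+c)^\nu$ takes every value $w\in\Omega_\nu$ in the disc $|c|<\frac34$:
\begin{itemize}
\item for $\nu=2$, take $c=w^{1/2}-1$, so that $|c|<0.68$;
\item for $\nu=3$, take $c=e^{\ii\pi/6}w^{1/3}-1$, which has modulus below $0.733$ at $w=\frac{11}4$ and differs from that point by less than $0.011$ on $\Omega_3$;
\item for $\nu\ge4$, take $c=2^{-1/2}e^{\ii\theta}-1$ with a suitable $|\theta|\le\pi/4$, so that $|c|^2\le\frac12$.
\end{itemize}
By Rouch\'e's theorem and compactness of $\Omega_\nu$, there is $\eta>0$ such that every holomorphic function within $\eta$ of $\psi$ on this disc also takes all values in $\Omega_\nu$.

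By Lemmas~\ref{lem1}(a) and~\ref{lem2}(c), we can fix $\delta$ so small that the following holds for $|c|\le\frac34$. The only roots of $p_0(\cdot,\delta(1+c))$ on the circle are the fixed modes, and each fixed mode $z_0$ of order $\nu$ satisfies
\begin{equation}\label{fclose}
\left|\frac{f_{z_0}(\delta(1+c))}{|f_{z_0}(\delta)|}-(1+c)^\nu\right|<\frac\eta2 .
\end{equation}
Among these modes, let $z_0$ maximize $|f_{z_0}(\delta)|$, and put $g=|f_{z_0}(\delta)|(T/\pi)^\nu$.

By Dirichlet's approximation theorem, there is a sequence $P\to\infty$ along which the $P$th power of every fixed mode tends to $1$. Then $z_0^T\to1$, so $Z_T$ contains a point $z_*=z_0e^{\ii\pi(1+o(1))/T}$. Since $z_*^P\to e^{\ii\pi/M}$, this point lies in $Z^{(1)}$ for large $P$.

Taking $P$th powers multiplies arc distances by at most $P$. Hence each $z\in Z^{(k)}$ has arc distance at least $(|k|-o(1))\pi/T$ from every fixed mode. This proves (a). If $\ell$ is the arc distance from a point $z$ of the circle to the nearest fixed mode, then
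\[
|R(z,\delta)|\le|f_{z_0}(\delta)|\,\ell^{-\nu}+C_1\ell^{1-\nu},
\]
where $C_1$ depends only on $R(\cdot,\delta)$. This gives the second bound in (b). The points of $Z_T$ are $2\pi/T$ apart and have $\ell\ge\pi/(2T)$. Since $\nu\ge2$, summation gives the first bound, with $C_0$ independent of $M$ and $P$.

Finally, $z_*/z_0-1=(\ii\pi/T)(1+o(1))$. Therefore $R(z_*,\delta(1+c))/g$ tends to $-\ii^{-\nu}f_{z_0}(\delta(1+c))/|f_{z_0}(\delta)|$, uniformly for $|c|\le\frac34$. By \eqref{fclose} it is eventually within $\eta$ of $\psi$, which proves (c).
\end{pf}

Write $z_*=e^{\ii\omega}$ and $V(v)=2\ii\,\hat v(z_*)$. The terms of $v$ at $z_*$ and $\bar z_*$ add up to $\im(V(v)z_*^t)$. The other frequencies are handled by the real linear operator
\[
(\mathcal Rv)(t)=\sum_{z\in Z_T\setminus\{z_*,\bar z_*\}}R(z,\delta)\hat v(z)z^t .
\]

\begin{lemma}\label{lem4}
In the situation of Lemma~\ref{lem3}, one can choose $M$ such that, for all large $P$, the equation
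\begin{equation}\label{hb}
v(t)=\sigma\Big(\im\big(\Gamma V(v)z_*^t\big)+(\mathcal Rv)(t)\Big)
\end{equation}
has a nonzero solution $v\in\mathcal X_T$ for some $\Gamma\in g\Omega_\nu$.
\end{lemma}

\begin{pf}
Let $\mathcal Q=\{v\in\mathcal X_T:\max_t|v(t)|\le1\}$.

\emph{Case $\nu\ge4$.} Take $M=4$, and $P$ so large that $\varrho=2^{-\nu/2}g>1$. For $\eps>0$, Brouwer's theorem gives $v_\eps\in\mathcal Q$ with
\[
v_\eps(t)=\sigma\big(\max\{\eps,\varrho|V(v_\eps)|\}\sin\omega t+(\mathcal Rv_\eps)(t)\big).
\]
If $\varrho|V(v_\eps)|\ge\eps$ for some $\eps$, then $v_\eps\ne0$ solves \eqref{hb} with $\Gamma=\varrho|V(v_\eps)|/V(v_\eps)$. Otherwise $|V(v_\eps)|<\eps/\varrho$ for all $\eps$. Then $\max_t|v_\eps(t)|=1$, because an inactive saturation would give $V(v_\eps)=\eps$. A limit point $v$ as $\eps\to0$ is therefore nonzero, and satisfies $V(v)=0$ and $v=\sigma(\mathcal Rv)$. It solves \eqref{hb} for every $\Gamma$.

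\emph{Case $\nu\in\{2,3\}$.} We look for a solution near $v_0(t)=\sgn\sin\omega t$.

\emph{Step 1: a norm.} For $0\le r<P$, call $\{r+Pl:0\le l<M\}$ \emph{slot} $r$. Since $z_*^P=e^{\ii\pi/M}$, the angles $\omega t$ in one slot are $M$ equally spaced points modulo $\pi$. For $h\in\mathcal X_T$ put
\[
|h|_r=\frac1M\sum_l|h(r+Pl)|,\qquad \|h\|^2=\frac1P\sum_r|h|_r^2,\qquad
W_r(h)=\frac1g\max_l|(\mathcal Rh)(r+Pl)| .
\]
We claim that, for fixed $M$ and large $P$,
\begin{equation}\label{W}
\max_rW_r(h)\le C_0\|h\|,\qquad \Big(\frac1P\sum_rW_r(h)^2\Big)^{1/2}\le2.47\,\|h\| .
\end{equation}
The first bound follows from $|\hat h(z)|\le\|h\|$ and Lemma~\ref{lem3}(b). For the second, the part of $h$ with frequencies in $Z^{(k)}$ is
\[
h^{(k)}(t)=\frac1M\sum_{l=0}^{M-1}h(t+Pl)e^{-\ii\pi kl/M},
\]
so $|h^{(k)}(r)|\le|h|_r$. The moduli of $h^{(k)}$ and $(\mathcal Rh)^{(k)}$ are constant on each slot. By Parseval's identity and Lemma~\ref{lem3}(b), the root mean square over $r$ of $|(\mathcal Rh)^{(k)}(r)|$ is thus at most $g(k^{-2}+o(1))\|h\|$. Now use $gW_r(h)\le\sum_k|(\mathcal Rh)^{(k)}(r)|$ and $\sum_{k\text{ odd}}k^{-2}=\pi^2/4<2.47$.

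\emph{Step 2: constants.} Fix $b\in(0,10^{-3}]$ so small that $(C_0+1)b\le1$ and $\arcsin x\le1.01x$ on $[0,(C_0+1)b]$. Next fix an odd $Q$ such that
\[
S(\theta)=\frac4\pi\sum_{k=1,3,\dots,Q}\frac{\sin k\theta}{k}
\quad\text{satisfies}\quad
\frac1\pi\int_0^\pi|\sgn\sin\theta-S(\theta)|\,d\theta<\frac b{200}.
\]
The integrand is $\pi$-periodic and Riemann integrable. So we can fix an even $M>\max\{Q,400/b\}$ such that its mean over any $M$ equally spaced points modulo $\pi$ is below $b/100$. With $v_S(t)=S(\omega t)$ we then have $\|v_0-v_S\|\le b/100$. Hence the compact convex set
\[
\mathcal K=\{v\in\mathcal Q:\|v-v_S\|\le b\}
\]
is nonempty. Finally take $P$ large, and in particular $1/g\le b/200$.

\emph{Step 3: a fixed point.} In the sums below, $k=3,5,\dots,Q$. Put $\eta_k=R(z_*^k,\delta)/g$. Since $z_*^k\in Z^{(k)}$, we have $|\eta_k|\le k^{-2}+o(1)$. Define
\[
a=\frac{11}4-\sum_k\frac{\eta_k}k,\qquad u_v(t)=\frac{4g}\pi\im(az_*^t)+(\mathcal Rv)(t).
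\]
Let $v\in\mathcal K$, $h=v-v_S$ and $\theta=\omega t$. Then
\[
\frac{u_v(t)}g=\frac4\pi\Big[\frac{11}4\sin\theta+\sum_k\frac1k\im\big(\eta_k(e^{\ii k\theta}-e^{\ii\theta})\big)\Big]+\frac{(\mathcal Rh)(t)}g .
\]
For odd $k$ we have $|e^{\ii k\theta}-e^{\ii\theta}|\le(k-1)|\sin\theta|$, and $\sum_k(k-1)k^{-3}<0.183$. For large $P$, the bracket therefore has the sign of $\sin\theta$ and modulus at least $2.56|\sin\theta|$. So in slot $r$ we have $\sigma(u_v(t))=v_0(t)$ unless
\[
|\sin\omega t|\le x_r:=\frac{\pi}{10.24}\big(W_r(h)+1/g\big).
\]
By \eqref{W}, $x_r\le(C_0+1)b$. The exceptional times make up a fraction at most $\frac2\pi\arcsin x_r+\frac1M$ of the slot. Consequently
\[
|\sigma(u_v)-v_0|_r\le\frac{4.04}\pi x_r+\frac2M\le0.395\,W_r(h)+\frac1g+\frac2M .
\]
Using the second bound in \eqref{W}, we obtain
\[
\|\sigma(u_v)-v_S\|\le0.395\cdot2.47\,b+\frac b{200}+\frac b{200}+\frac b{100}<b .
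\]
Thus $v\mapsto\sigma(u_v)$ maps $\mathcal K$ continuously into itself, and it has a fixed point $v$.

Since $V(v_S)=4/\pi$, we have $|V(v)-4/\pi|\le2b$. So $v\neq0$, and $v$ solves \eqref{hb} with $\Gamma=4ga/(\pi V(v))$. As $\sum_kk^{-3}<0.052$, we have $|a-\frac{11}4|\le0.053$ for large $P$. As $b\le10^{-3}$, we have $|\Gamma/g-a|\le0.005$. Hence $\Gamma\in g\Omega_\nu$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm1}]
Clearly (ii) implies (i).

\emph{(i) implies (iii).} For $N=1$ and near the origin, the protocol is a stabilizing linear output feedback. So the agent is stabilizable and detectable. By Lemmas~\ref{lem1}(a) and~\ref{lem2}(a) and by \eqref{tri}, the eigenvalues of $A$ lie in the closed unit disc.

Suppose that $A$ is not neutrally stable. Then it has a multiple eigenvalue on the circle, so there is a fixed mode of order at least $2$. Take $v$ and $\Gamma$ from Lemma~\ref{lem4}, and then $c$ from Lemma~\ref{lem3}(c). Define the $T\times T$ matrix
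\[
\Lambda=\delta(I+\Delta),\qquad \Delta_{kl}=\frac2T\re\big(cz_*^{\,k-l}\big),\qquad 0\le k,l<T .
\]
The mean of $|\cos|$ over $M\ge4$ equally spaced points modulo $\pi$ is at most $(M\sin\frac\pi{2M})^{-1}<\frac23$. Grouping the indices $l$ into slots, we find $\sum_l|\Delta_{kl}|\le\frac43|c|<1$. Since $\delta\le\kappa/2$, the matrix $\Lambda$ is admissible.

For $z\in Z_T$, the vector $(1,z,\dots,z^{T-1})^\top$ is an eigenvector of $\Lambda$. Its eigenvalue is $\delta(1+c)$ for $z=z_*$, $\delta(1+\bar c)$ for $z=\bar z_*$, and $\delta$ otherwise. For this matrix, \eqref{per} is exactly \eqref{hb}. By Lemmas~\ref{lem3}(a) and~\ref{lem1}, the closed loop on some graph in $\mathbb G_{\mathcal S}^{4T+1}$ has a nonzero periodic solution. This contradicts (i).

\emph{(iii) implies (ii).} Let $m$ be arbitrary, and choose coordinates in which $Y=I$, so that $\|A\|\le1$. Write
\[
\Lambda=\diag\{2+\bar d_i\}^{-1}(L+\diag\{\iota_i\})=I-\bar D .
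\]
The matrix $\bar D$ is nonnegative. Its row sums are at most $1$, and less than $1$ on $\mathcal S$. Since every node is reachable from $\mathcal S$, it is Schur stable. Hence $w^\top=\mathbf 1^\top\sum_{k\ge0}\bar D^k$ is positive and $w^\top\bar D\le w^\top$. In the rest of this proof, norms of stacked vectors come from $\langle x,y\rangle=\sum_iw_ix_i^\top y_i$. By Jensen's inequality, $\bar D\otimes I$ is a contraction.

Let $\bar v=(\Lambda\otimes I)\sigma(u)$. The contraction property reads $\|\sigma(u)-\bar v\|\le\|\sigma(u)\|$, that is, $2\langle\sigma(u),\bar v\rangle\ge\|\bar v\|^2$. If a component of $u$ exceeds $1$, the same component of $\bar v$ is nonnegative, and symmetrically below $-1$. So $\langle u-\sigma(u),\bar v\rangle\ge0$, and we obtain an inequality of the classical type in \cite{wb}:
\begin{equation}\label{sector}
2\langle u,\bar v\rangle\ge\|\bar v\|^2 .
\end{equation}

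With $\bar x=(\Lambda\otimes I)\tilde x$ and $e=\bar x-\hat x$, the closed loop becomes
\[
\bar x_i(t+1)=A\bar x_i+B\bar v_i,\qquad e_i(t+1)=(A-FC)e_i+B\bar v_i,\qquad u_i=-\eps B^\top A(\bar x_i-e_i).
\]
Let $Y_e>0$ solve $(A-FC)^\top Y_e(A-FC)-Y_e=-2I$. The increment of $e_i^\top Y_ee_i$ is at most $-|e_i|^2+c_1|\bar v_i|^2$, where $c_1$ does not depend on the network. By \eqref{sector}, the increment of $U=\|\bar x\|^2+\langle e,(I\otimes Y_e)e\rangle$ is at most
\[
-\tfrac2\eps\langle u,\bar v\rangle+2\|B\|\|e\|\|\bar v\|+(\|B\|^2+c_1)\|\bar v\|^2-\|e\|^2
\le-\tfrac12\|e\|^2-\big(\tfrac1\eps-c_1-3\|B\|^2\big)\|\bar v\|^2 .
\]
Take $1/\eps>c_1+3\|B\|^2$. On a trajectory with constant $U$ we have $e=0$ and $\bar v=0$, and hence $u=0$. There $\bar x_i(t+1)=A\bar x_i(t)$ and $B^\top A\bar x_i=0$.

The pair $(B^\top A,A)$ is detectable. Indeed, let $Ax=\mu x$ with $|\mu|=1$ and $B^\top Ax=0$. Then $\|A\|\le1$ gives $A^\top x=\bar\mu x$, and stabilizability gives $x=0$. So a trajectory with constant $U$ tends to zero, and thus has $U=0$. LaSalle's invariance principle shows that the closed loop is GAS.
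\end{pf}

\begin{remark}
The restriction $m=1$ cannot be dropped from the necessity statement. Take $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $B=C=I$ and $u_i=-\bar\zeta_i/2$. By \eqref{sector}, the map $y\mapsto y-\Lambda\sigma(y/2)$ strictly decreases the weighted norm of every $y\neq0$. The second components of $\bar x$ follow this map and decay exponentially. The first components follow it up to a summable perturbation, so the closed loop is GAS. We do not classify agents with several inputs. For the multi-axis double integrators of \cite{source}, our necessity results cover the protocols that treat the axes separately.
\end{remark}

\subsection{Protocols with saturation feedback (i.e., $B_c$ arbitrary)}

For double integrators, Problem~\ref{prob} is solvable \cite{source}, and Theorem~\ref{thm1} shows that $B_c\neq0$ is needed. The next theorem says how the saturated input has to be used.

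\begin{theorem}\label{thm2}
Consider the MAS \eqref{agent}, \eqref{zeta} with $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $B=\left(\begin{smallmatrix}0\\1\end{smallmatrix}\right)$ and any $C$. Let a protocol \eqref{prot} make the closed loop GAS on all graphs in $\mathbb G^N_{\mathcal S}$ with $N\le13$. Consider its matrices for $\iota_i=0$ and any $\bar d_i=d>0$. Assume that no point of the unit circle is an eigenvalue of $A_c+\lambda D_cH_c$ for all $\lambda$.

Then $K_c(zI-A_c)^{-1}B_c$ has a pole of order exactly two at $z=1$.
\end{theorem}

\begin{pf}[Proof of Theorem~\ref{thm2}]
By \eqref{tri}, the only fixed mode is $z=1$, and it has order $2$. Write $f=f_1$. By Lemma~\ref{lem1}(a), system \eqref{sysL} is GAS for all admissible $\Lambda$ of size at most $3$. If $f$ is constant, then Lemma~\ref{lem2}(b) gives $\mu_0-\mu_1=2$, and the claim follows from \eqref{tri}. So suppose that $f$ is not constant.

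By Lemma~\ref{lem2}(a), there is $\delta\in(0,\kappa]$ such that $f'(\delta)\ne0$ and the real monic polynomials $p_1(z,\delta)$ and $p_0(z,\delta)/(z-1)^2$ are Schur stable. Both are positive at $z=1$, so $f(\delta)>0$. Write $f(\delta+\ii\eps)=\alpha+\ii\beta$. Choose $\eps_0\in(0,\delta)$ such that:
\begin{itemize}
\item $p_0(z,\delta+\ii\eps)/(z-1)^2$ is Schur stable and $\alpha\ge f(\delta)/2$ for $|\eps|\le\eps_0$;
\item $\beta$ has opposite signs at $\eps=\pm\eps_0$.
\end{itemize}
The matrix
\[
\Lambda=\begin{pmatrix}\delta&\eps\\-\eps&\delta\end{pmatrix},\qquad|\eps|\le\eps_0,
\]
is admissible. For $z\in Z_T$ we have $z^{T/2}=\pm\ii$, and $(1,z^{T/2})^\top$ is an eigenvector with eigenvalue $\lambda_z=\delta+\eps z^{T/2}$. Partial fractions give
\[
(z-1)R(z,\lambda_z)=-\frac{\alpha+\beta z^{T/2}}{z-1}+R_1(z)+z^{T/2}R_2(z).
\]
Here $R_1,R_2$ are real, proper and stable, and their impulse responses are bounded in $\ell_1$ uniformly in $\eps$.

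Define $v,w\in\mathcal X_T$ by $v(t)=1$ and $w(t)=t-T/2$ for $0\le t<T$. Then $w(t+1)-w(t)=v(t)$. The sequence $u$ defined by the second formula in \eqref{per} therefore satisfies
\begin{equation}\label{incr}
u(t+1)-u(t)=\alpha(T/2-t)-\beta\min\{t,T-t\}+O(1),\qquad0\le t<T,
\end{equation}
uniformly in $t$, $T$ and $\eps$. Summing and using $u(T)=-u(0)$ gives $u(0)=\beta T^2/8+O(T)$.

For every large even $T$, the intermediate value theorem now gives an $\eps$ with $u(0)=1$. For this $\eps$ we have $\beta=O(1/T)$, so the second term in \eqref{incr} is $O(1)$. Summing \eqref{incr} forward from $0$ and backward from $T$, we find
\[
u(t)\ge1+t\big(\alpha T/4-O(1)\big),\qquad u(T-t)\ge-1+t\big(\alpha T/4-O(1)\big),\qquad1\le t\le T/2 .
\]
For large $T$ this gives $u(t)\ge1$ on $0\le t<T$, that is, $\sigma(u)=v$. By Lemma~\ref{lem1}(b), system \eqref{sysL} has a nonzero periodic solution, which is a contradiction.
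\end{pf}

\section{Example}

We apply the results to the full-state protocol of \cite{source}, for the agent of Theorem~\ref{thm2} with $C=I$, $K=\begin{pmatrix}\frac12&1\end{pmatrix}$ and $d=2$.

\subsection*{Case I: the protocol with saturation feedback}
For $\iota_i=0$ the protocol is
\[
\chi_i(t+1)=A\chi_i+B\sigma(u_i)+A\bar\zeta_i-A\hat\zeta_i,\qquad u_i=-K\chi_i,\qquad\xi_i=\chi_i .
\]
Here $A_c+\lambda D_cH_c=(1-\lambda)A$, so the assumption of Theorem~\ref{thm2} holds. We find $R(z,\lambda)=-K(zI-A)^{-1}B$ for all $\lambda$. Thus $f\equiv\frac12$, and the required double pole is present.

\subsection*{Case II: its purely linear version}
Replace $\sigma(u_i)$ by $u_i$ in the protocol. The closed loop is unchanged near the origin, so it remains locally exponentially stable on every graph in $\mathbb G^N_{\mathcal S}$. With $\mu=1-\lambda$,
\[
\frac{p_1}{p_0}=\frac{(z-\mu)^2\,(z^2-z+\frac12)}{(z-1)^2\,\big((z-\mu)(z-\mu+1)+\frac\mu2\big)},
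\qquad f(\lambda)=\frac{\lambda^2}{2\lambda^2+\lambda+1}.
\]
At $\delta=\kappa=\frac12$ we have $p_0=z^2(z-1)^2$, $f=\frac18$ and $f'=\frac5{16}$. The construction in the proof of Theorem~\ref{thm2} therefore applies with this $\delta$.

Since $\delta=\kappa$, the first type of edge in Lemma~\ref{lem1} is absent, and it suffices to keep node $0$ and the nodes with $s'=1$. What remains is a directed ring of four agents with weights $4|\eps|$, each of which also receives an edge of weight $2-4|\eps|$ from node $0$. For every large even $T$ there is an $\eps$ for which this network of five agents has a solution of period $2T$. Along it, the four actuators in the ring are saturated at all times.

\end{document}
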